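# Stochastic Scaled-Gradient Oracles and the Complexity of Finding Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Scaled-Gradient Descent (SSGD), proposed by Li and Jordan, minimizes a nonconvex function on a sphere from noisy gradients that carry an unknown positive, state-dependent factor. We prove that this factor has a polynomial price. On any sphere of dimension at least three, under the standard normalization, every algorithm needs $\epsilon^{-4+o(1)}$ scaled-gradient samples to find an $\epsilon$-approximate local minimizer. This holds even for strict-saddle functions with a single local minimizer, Gaussian noise, and a factor confined to $[0.99,1.01]$. The exponent is sharp, and it agrees with the saddle-escape time of SSGD. On the three-dimensional sphere, the same objectives can be minimized with $\widetilde O(\epsilon^{-2})$ unbiased gradients. The hard instances are nested Penrose staircases, in which the scale factor conceals the depths of the basins.

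## 1 Introduction

Stochastic first-order methods are usually analyzed under the assumption that each sampled direction is unbiased for the gradient. Li and Jordan (2021) studied the problem

$$\min_v F(v),\qquad\text{subject to } v\in\mathcal S^{d-1},\tag{1}$$

under the weaker assumption that a sample $\Gamma(v;\zeta)$ satisfies

$$\mathbb E\,\Gamma(v;\zeta)=D(v)\nabla F(v)\tag{2}$$

for an unknown positive function $D$. Such samples arise in generalized eigenvector problems. Their algorithm, SSGD, runs projected stochastic gradient descent (SGD) with $\Gamma$ in place of the gradient. They bound its local error, and also the time it takes to reach a local minimizer of a strict-saddle function.

These guarantees have the same form as those of SGD, which is natural because $D$ changes neither the critical points nor the gradient flow lines. Two questions remain. Can another algorithm improve on the global guarantee? And is the oracle (2) really as informative as an unbiased one?

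We answer both negatively, up to a subpolynomial factor in the first case. Let $\Delta$ be the range of $F$, $L$ its smoothness constant, $\beta$ the gradient tolerance and $\sigma$ the noise level. Gradient descent takes about $N=L\Delta/\beta^2$ steps, and estimating one gradient takes about $1+\sigma^2/\beta^2$ samples.

Our contributions are as follows. First, for every $d\ge4$ we construct instances on which every algorithm using (2) needs essentially the *product* of these two costs,

$$N^{1-o(1)}\,(1+\sigma^2/\beta^2).$$

Second, we show that this is tight. Third, we deduce a separation, because for $d=4$ and $D\equiv1$ the *sum* of the two costs suffices up to logarithms. To our knowledge, this is the first polynomial separation between scaled and unbiased stochastic gradients for finding local minima.

The lower bound starts from a simple observation. If a function is reparametrized monotonically inside one basin, the depth of the basin changes while its gradient is merely rescaled. We arrange basins in a ring, each draining into the next through a hidden channel. A ring cannot descend all the way around, so one basin has no outlet. With unbiased gradients one can find that basin by integrating across the walls and comparing depths. With scaled gradients one has to inspect the basins one at a time. Nesting such rings gives the sharp exponent.

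### 1.1 Related Literature

The strict-saddle framework is due to Ge et al. (2015). SGD finds an $\epsilon$-stationary point with $O(\epsilon^{-4})$ samples (Ghadimi and Lan, 2013), and an approximate local minimizer with $\widetilde O(\epsilon^{-7/2})$ samples when the Hessian is Lipschitz (Fang et al., 2019). The closest lower bounds are those of Arjevani et al. (2020, 2023), which include $\Omega(\epsilon^{-4})$ for stationary points. They concern unbiased oracles, in a dimension that grows polynomially in $1/\epsilon$, and so do not distinguish (2) from the unbiased model. Shyam and Bullins (2026) study biased derivative oracles. The bias in (2) is of a special kind, since it is parallel to the gradient.

The fixed-dimensional theory for exact oracles includes Vavasis (1993), Bubeck and Mikulincer (2020), Chewi et al. (2023), and Hollender and Zampetakis (2023). Zhou et al. (2026) give trapping algorithms that use only exact gradients. Two recent preprints (arXiv:2612.39689 and arXiv:2612.42959) establish the optimality of gradient descent in sufficiently large fixed dimension, the first from dimension seven onward by a recursive construction. Our lower bound multiplies the iteration cost by the noise cost already in dimension three, where no such bound can hold for unbiased gradients.

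We borrow several tools. Our base landscape is a double envelope of Lasry and Lions (1986). Its thick embedding of a network in three dimensions is in the spirit of Kolmogorov and Barzdin (1967), and the endless staircase is that of Penrose and Penrose (1958). The unbiased algorithm, which we include as a benchmark, combines the trapping method of Bubeck and Mikulincer with multilevel Monte Carlo (Heinrich, 2001) and penalties in the style of Borwein and Preiss (1987).

### 1.2 Organization

§2 defines the model. §3 states the lower bound and derives it from two propositions. §4 gives the upper bounds and the resulting rates. §5 contains the proofs, and §6 concludes. Secondary lemmas are proved in the Appendix.

### 1.3 Notation

We write $n=d-1$, and $\|\cdot\|$ for Euclidean and operator norms. The letters $C,c$ denote positive constants that may vary between occurrences. Unless stated otherwise they depend only on $d$ and on the constant $\kappa$ of §2, as do the constants implicit in $O(\cdot)$, $\lesssim$ and $\asymp$.

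## 2 Settings and Assumptions

Let $g(v)$ and $\mathcal H(v)$ be the manifold gradient and the manifold Hessian of $F$, the latter restricted to the tangent space. A query at $v\in\mathcal S^{d-1}$ returns

$$\Gamma(v;\zeta)=D(v)g(v)+\zeta,\qquad \zeta\sim\mathcal N(0,\sigma^2I).\tag{3}$$

As in SSGD, each query uses fresh noise. Algorithms may be randomized and adaptive, with unlimited memory and computation. They know the parameters below, but not $F$ or $D$.

**Assumption 2.1 (Smoothness and Boundedness).** For parameters $\Delta>0$ and $L\ge\beta>0$:

1. $\max F-\min F\le\Delta$, $\|\mathcal H\|\le L$, and the third covariant derivative of $F$ is bounded by $L^2/\beta$;
2. $1/2\le D\le2$, and $D$ is $(L/\beta)$-Lipschitz.

Thus $g/\beta$, $\mathcal H/L$ and $D$ each change by at most one over the length $\beta/L$ of a gradient step. We put $N=L\Delta/\beta^2$.

**Definition 2.1.** Fix $\kappa\ge1$. A point $v$ is an *approximate local minimizer* if $\|g(v)\|<\beta$ and $\lambda_{\min}(\mathcal H(v))>-L/\kappa$.

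**Definition 2.2 (Strict-Saddle Function).** $F$ is *$(\mu,\beta,\gamma,\delta)$-strict-saddle* if every $v$ with $\|g(v)\|<\beta$ and $\lambda_{\min}(\mathcal H(v))>-\gamma$ lies within $\delta$ of a local minimizer $v^*$ such that $\mathcal H\succeq\mu I$ throughout the $2\delta$-ball around $v^*$.

To recover the ambient convention (2), extend $F-\min F$ and $D-1$ to be constant along rays and cut them off near the origin. Our hard instances then satisfy Assumptions 2.2 and 4.1 of Li and Jordan (2021), with $\alpha=2$, $\mathcal V^2\lesssim\sigma^2+L\Delta$, $L_K\lesssim L$, $L_Q\lesssim L^2/\beta$ and $L_D\lesssim L/\beta$.

## 3 Lower Bound Analysis

**Theorem 3.1 (Lower Bound).** For every $d\ge4$ there is $\kappa=\kappa(d)$ such that, for every $\theta\in(0,1/2)$, the following holds with some $c_\theta=c(d,\theta)>0$. Let $\sigma\ge0$, $L\ge\beta/c_\theta$ and $\Delta=\kappa\beta$. There is a finite family of pairs $(F,D)$ satisfying Assumption 2.1 such that:

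1. $|D-1|\le\theta$, and each $F$ is $(L/\kappa,\beta,L/\kappa,\delta)$-strict-saddle with $\delta\asymp\beta/L$ and has exactly one local minimizer;
2. any algorithm that makes $T$ queries, and outputs an approximate local minimizer with probability at least $1/2$ on every pair, has

$$T\ \ge\ c_\theta\,N^{1-\theta}\Big(1+\frac{\sigma^2}{\beta^2}\Big).$$

A path that descends at slope $\beta$ has length at most $\Delta/\beta$. The choice $\Delta\asymp\beta$ says that this length is comparable to the radius of the sphere, which is the spherical counterpart of unconstrained optimization.

The hard family is indexed by knockout tournaments. Fix an even integer $b$ and an integer $J\ge0$. The *players* are the strings $x\in\{0,\dots,b-1\}^J$. A *tournament* specifies a digit $k_j(x_{j+1},\dots,x_J)$ for every round $j\le J$ and every suffix. The *rank* of $x$ is the round in which it loses,

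$$\rho(x)=\min\{j:\ x_j\ne k_j(x_{j+1},\dots,x_J)\}.$$

Exactly one player, the *champion*, never loses. It has rank $J+1$. In a random tournament, all the digits $k_j(\cdot)$ are independent and uniform.

The first proposition realizes every tournament as a landscape in which each query sees the rank of only one player.

**Proposition 3.2.** Let $d\ge4$, $\theta\in(0,1/2)$ and $\lambda=10^5b/\theta$. There are $\kappa=\kappa(d)$ and $M=M(d,\theta,b)$ with the following property. If $J\ge1$ and $L/\beta\ge M\lambda^J$, one can attach to every $J$-round tournament a pair $(F,D)$ such that:

1. Assumption 2.1 holds with $\Delta=\kappa\beta$, and so does part 1 of Theorem 3.1;
2. the minimizer depends only on the champion, and different champions give minimizers more than $2\delta$ apart;
3. there is a fixed map $o$ from $\mathcal S^{d-1}$ to the players such that $D(v)g(v)$ depends on the tournament only through $\rho(o(v))$, and its possible values are within $M\beta$ of one another.

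The second proposition concerns the *tournament game*. At each step, a strategy chooses a player $x$ and vectors $\mu_1,\dots,\mu_{J+1}$ within distance $M\beta$ of one another. It then observes $\mu_{\rho(x)}$ plus fresh $\mathcal N(0,\sigma^2I)$ noise.

**Proposition 3.3.** Let $m=\max\{1,\lfloor\sigma^2/(M\beta)^2\rfloor\}$. Suppose a strategy facing a random tournament makes a bounded, possibly random, number $T$ of queries, of which $T^*$ go to the champion. Then

$$\mathbb E\min\{m,T^*\}\le(832/b)^J\,\mathbb ET.$$

The two propositions are proved in §5.1 and §5.2.

**Proof of Theorem 3.1.** Choose $b$ so large that $b/832\ge\lambda^{1-\theta}$, and take the largest $J$ with $M\lambda^J\le L/\beta$. By part 3 of Proposition 3.2, an algorithm for (3) is a strategy for the tournament game. By parts 1 and 2, an approximate local minimizer identifies the champion.

Append $m$ queries to the player identified by the output. Proposition 3.3 gives $m/2\le(832/b)^J(T+m)$, so

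$$T\ge m\big(\tfrac12\lambda^{J(1-\theta)}-1\big).$$

Finally, $\lambda^J\ge N/(\kappa M\lambda)$, and $m$ is at least $1+\sigma^2/\beta^2$ times a constant depending on $M$. Taking $c_\theta$ small completes the proof. ∎

## 4 Upper Bounds and Separation

**Theorem 4.1 (Scaled Gradients).** Under Assumption 2.1, an approximate local minimizer can be found with probability at least $0.9$ using $C(1+N)(1+\sigma^2/\beta^2)\log(2+N)$ queries.

**Theorem 4.2 (Unbiased Benchmark).** If in addition $d=4$ and $D\equiv1$, then $C(1+N+\sigma^2/\beta^2)\log^7(2L/\beta)$ queries suffice.

To express these results as rates, work on the sphere of radius $1/(\kappa\epsilon)$ with $\Delta=\sigma=1$ and $\beta=\epsilon$. Rescaling to unit radius preserves $N$, $\sigma/\beta$ and conditions 1 and 2 of Assumption 2.1, and it produces the relation $\Delta=\kappa\beta$. Since $\kappa$ does not depend on $\theta$, we obtain the following.

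**Corollary 4.3 (Sample Complexity).** In this normalization, the optimal number of queries as $\epsilon\to0$ is as follows.

| $L$ | Maps that are 1-Lipschitz | Scaled gradients, any fixed $d\ge4$ | Unbiased gradients, $d=4$ |
|---|---|---|---|
| $1$ | $g$ | $\epsilon^{-4+o(1)}$ | $\widetilde O(\epsilon^{-2})$ |
| $\sqrt\epsilon$ | $g,\ \mathcal H$ | $\epsilon^{-7/2+o(1)}$ | $\widetilde O(\epsilon^{-2})$ |
| $\epsilon$ | $g,\ \mathcal H,\ D$ | $\epsilon^{-3+o(1)}$ | $\widetilde O(\epsilon^{-2})$ |

The third column is unchanged if $D$ is confined to any fixed neighborhood of $1$.

We now compare with SSGD. Theorems 4.2 and 4.3 of Li and Jordan (2021) use an escape time $T_1$ proportional to $\eta^{-2}$, for a step size $\eta\lesssim\beta^2/(\mathcal V^2L)$. On our instances, take $\sigma^2\ge L\Delta$ and injected noise of order $\sigma$. Their formula then gives

$$T_1\asymp L\Delta\sigma^2/\beta^4=N\sigma^2/\beta^2.$$

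By Theorem 3.1, no algorithm in their oracle model can shorten this burn-in by a fixed power of $N$, even on $\mathcal S^3$.

## 5 Proofs

### 5.1 Proof of Proposition 3.2

We build the landscape in $\mathbb R^n$ and move it to the sphere at the end. Write points as $v=(t,y)\in\mathbb R\times\mathbb R^{n-1}$, and let $e$ be the unit vector along $t$. Put

$$K=100\lambda/\theta,\qquad\Lambda=100\sqrt K,\qquad\tau_j=\tau_1\lambda^{j-1},\qquad h_j=\lambda\tau_j/8,\qquad H=100K\tau_J.$$

Constants $C_*$ may depend on $(d,\theta,b)$, but not on $\tau_1$ or $J$. We take $\tau_1$ sufficiently large in terms of $(d,\theta,b)$. In this subsection $C$ depends only on $d$. At level $j$ we write $u=t/\tau_j$.

#### Step 1: The network

Since $n\ge3$, the $y$-space contains two orthonormal vectors. Let $e_{[i]}$ be the first of them for odd $i$ and the second for even $i$. For $x\in[0,b-1]^J$, set

$$Y(x,t)=\Lambda\sum_{i=1}^Jx_i(2b)^{\lceil i/2\rceil}\sqrt{\max\{t,\tau_i\}}\;e_{[i]}.$$

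The network consists of two kinds of curves.

- The *spine* of player $x$ is $y=Y(x,t)$, for $\tau_1\le t\le20\tau_J$.
- The *bridge* $(x,j)$, for $1\le j\le J$, is
$$y=Y(\bar x(u),t)+\tfrac\Lambda4(x_j+1)\min\{1,u-1,11-u\}\sqrt t\;e_{[j+1]},\qquad1\le u\le11.$$
Here $x^+$ is $x$ with its $j$th digit increased by one modulo $b$. The path $\bar x(u)$ equals $x^+$ for $u\le2$, equals $x$ for $u\ge10$, and is affine in between.

So the bridge joins the spine of $x^+$ at $u=1$ to the spine of $x$ at $u=11$.

The *$j$-tube* of a curve $y=y_0(t)$ is the set $\|y-y_0(t)\|<\frac\Lambda8\sqrt{\max\{t,\tau_j\}}$, over the range of $t$ of that curve. When defining tubes, and in the next lemma, we continue the spines to all $t\le21\tau_J$ by the same formula.

**Lemma 5.1.** Every curve is the graph of a 1-Lipschitz function of $t$ with $\|y\|\le\tau_J$, and curves meet only at the ends of bridges. The $j$-tubes of two distinct curves can share a point $(t,y)$ only in these cases:

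- $t\ge\tau_j$, and the curves are a bridge $(x,i)$ together with either the spine of $x^+$ (where $t<2\tau_i$) or the spine of $x$ (where $t>10\tau_i$);
- $t<\tau_j$, and the players indexing the two curves agree in all digits of index at least $j$.

#### Step 2: Profiles along the curves

Two affine germs of slope at least $1$ at the ends of an interval can be joined smoothly with slope at least $1$, provided the increment exceeds the length of the interval. The same holds with signs reversed. Every gap in the definitions below is filled in this way, and the listed formulas give the required increments.

Define a spine weight $r_0$ on $[1,\lambda]$ and a bridge weight $r_1$ on $[1,11]$, both of slope at least $1$:

$$r_0=\begin{cases}3u&\text{on }[1,4]\cup[\lambda-1,\lambda],\\ \lambda+u&\text{on }[5,11],\\ \lambda+3u-22&\text{on }[11,21],\end{cases}\qquad r_1=\begin{cases}7u-4&\text{on }[1,4],\\ \lambda+5u-38&\text{on }[5,8],\\ \lambda+3u-22&\text{on }[8,11].\end{cases}$$

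The only kinks are at $u=11$ for $r_0$ and at $u=8$ for $r_1$. The two weights agree at $u=1$ and at $u=11$.

Let $q$ be smooth and nondecreasing, with $q=0$ on $[1,4]$ and $q=100$ on $[5,11]$. Choose five smooth corrections as follows.

| Name | Prescribed values | Slope requirement |
|---|---|---|
| $a_{\rm win}$ | $-5u$ on $[1,4]\cup[\lambda-1,\lambda]$; $-\lambda-4u$ on $[5,21]$ | $(r_0+a_{\rm win})'\le-1$ |
| $a_{\rm lose}$ | $a_{\rm win}$ on $[1,6]$; $-\lambda-2u-14$ on $[8,12]$; $0$ on $[13,\lambda]$ | $(r_0+a_{\rm lose})'\le-1$ for $u<11$, and $\ge1$ for $u>11$ |
| $a_{\rm in}$ | $-5u$ on $[1,2]$; $0$ on $[3,11]$ | $(r_1+a_{\rm in})'\ge1$ |
| $a_{\rm shut}$ | $0$ on $[1,7]$; $32-4u$ on $[7.5,8.5]$; $-\lambda-4u$ on $[10,11]$ | $(r_1+a_{\rm shut})'\ge1$ for $u<8$, and $\le-1$ for $u>8$ |
| $a_{\rm open}$ | $0$ on $[1,4]$; $-\lambda-2u-14$ on $[5,11]$ | $(r_1+a_{\rm open}+q)'\ge1$ |

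All five are bounded in absolute value by $5\lambda$, and their first four derivatives are bounded by $C_*$.

The weight $R$ is $\tau_jr_0(u)$ on spines for $t\in[\tau_j,\tau_{j+1}]$, and $\tau_jr_1(u)$ on level-$j$ bridges. It does not depend on the tournament, and $3\tau_1\le R\le3\lambda t$ on the network.

The correction $a$ does depend on the tournament. On the spine of $x$, for $t\in[\tau_j,\tau_{j+1}]$, it equals $\tau_ja_{\rm win}(u)$, $\tau_ja_{\rm lose}(u)$ or $0$, according as $\rho(x)>j$, $\rho(x)=j$ or $\rho(x)<j$. For $t\le\tau_1$ it equals $-5t$. On the bridge $(x,j)$,

$$a=\tau_j\big(\mathbf 1_{\rho(x^+)\ge j}\,a_{\rm in}+\mathbf 1_{\rho(x)>j}\,a_{\rm shut}+\mathbf 1_{\rho(x)=j}\,a_{\rm open}\big)(u).$$

On each curve $a$ is a smooth function of $t$. On a bridge it agrees with the adjacent spine for $u\le2$ and for $u\ge10$. Also $|a|\le5\lambda\min\{t,\tau_j\}$ for $0<t\le\tau_{j+1}$.

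Call the bridge $(x,j)$ *open* if $\rho(x)=j$. On an open bridge $R+a\le75\tau_j$. Define the *profile* of a curve to be $R+a$, with $\tau_jq(u)$ added on open bridges. Let $z^*$ be the end of the champion's spine at $t=20\tau_J$.

> **(Descent)** From every network point other than $z^*$, one can move along some curve so that its profile decreases at rate at least $1$ per unit change in $t$.

Indeed, on the champion's spine we increase $t$. On a spine of rank $j\le J$ we move toward $t=11\tau_j$, and there we enter the open bridge. Inside a bridge $(x,j)$ we decrease $t$, except when $\rho(x)>j$ and $u\ge8$, in which case we increase it.

#### Step 3: The base landscape

Let $z_0=(\tau_1,0)$, which is a network point. Off the network, define $R(z)=H+\|z-z_0\|$. Network weights are below $H$, so $R$ is lower semicontinuous on $\mathbb R^n$. Put $\nu=1+1/n$. We say that $z$ is an *anchor* of $v$ if $p=2\nu(v-z)$ satisfies

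$$R(z')\ge R(z)+p^\top(z'-z)-\|z'-z\|^2\quad\text{for all }z'.\tag{4}$$

**Lemma 5.2.** For every lower semicontinuous $R:\mathbb R^n\to[0,\infty)$ there is a function $G$ with $2(n+1)$-Lipschitz gradient such that:

1. $\min_z\{R(z)+\|v-z\|^2\}\le G(v)\le R(v)$;
2. if $z$ is an anchor of $v$, then $G(v)=R(z)+\nu\|v-z\|^2$ and $\nabla G(v)=p$;
3. $\operatorname{tr}\nabla^2G(v)\le-2$ at almost every $v$ that has no anchor.

Let $B$ be the convolution of $G$ with a smooth radial probability density supported in the ball of radius $\eta_0=1/(1000(n+1))$. Then $|B-G|\le1$ and $B\ge\tau_1$, and the second and third derivatives of $B$ are bounded by $C$. Nonnegativity and smoothness give $\|\nabla B\|^2\le CB$. Moreover,

$$\|\nabla B(v)-\nabla G(v')\|\le0.004\quad\text{if }\|v-v'\|\le\eta_0.\tag{5}$$

We need two facts about the sublevel sets of $B$.

> **(Walls)** If $t\le21\tau_J$ and $B(v)\le3K\max\{t,\tau_j\}$, then $v$ lies in a $j$-tube, at less than half its radius from the curve.

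To see this, let $\bar t=\max\{t,\tau_j\}$. Lemma 5.2 gives a point $z$ with $R(z)+\|v-z\|^2\le4K\bar t<H$, so $z$ is on the network. Follow its curve to abscissa $t$, continuing on a spine if a bridge ends. The transverse distance from $v$ is then at most $4\sqrt{K\bar t}<\Lambda\sqrt{\bar t}/16$.

> **(Crests)** If $t\ge6\tau_j$, then $B(v)\ge\lambda\tau_j/2=4h_j$.

This holds because network points with abscissa at least $5\tau_j$ have weight at least $(\lambda-13)\tau_j$, the other network points are at distance at least $\tau_j$ from $v$, and all remaining points have weight at least $H$.

#### Step 4: The objective and its scale

Fix a smooth nonincreasing $\chi$ with $\chi=1$ on $(-\infty,1]$, $\chi=0$ on $[2,\infty)$ and $|\chi'|\le2$. Extend $a$ from each curve to its 1-tube as a function of $t$ alone, and set $a=0$ outside the tubes. By Lemma 5.1 this is consistent. Define

$$\widetilde B=B+\chi\big(B/(Kt)\big)\,a\quad\text{for }0<t<21\tau_J,\qquad\widetilde B=B\quad\text{elsewhere}.$$

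By (Walls), $a$ is smooth near every point where $B\le2Kt$. Near $t=0$ and $t=21\tau_J$ we have $B>2Kt$. Hence $\widetilde B$ is smooth, and

$$\nabla\widetilde B=E_0\nabla B+\xi_0e,\qquad E_0=1+\frac{\chi'a}{Kt},\qquad\xi_0=\chi a'-\frac{\chi'aB}{Kt^2},\tag{6}$$

where $\chi,\chi'$ are evaluated at $B/(Kt)$. Outside the slab we set $E_0=1$ and $\xi_0=0$. Note that $|E_0-1|\le10\lambda/K=\theta/10$.

Next we build the staircases. Let

$$\operatorname{pos}_j(x)=\big(k_j(x_{j+1},\dots,x_J)-x_j\big)\bmod b.$$

This depends only on digits of index at least $j$. It vanishes if $\rho(x)>j$, and it equals $\operatorname{pos}_j(x^+)+1$ if $\rho(x)=j$. On the parts of the $j$-tubes with $t<15\tau_j$, define

$$\frac{s_j}{\tau_j}=\begin{cases}100\operatorname{pos}_j(x)&\text{for the spine of $x$ and the bridges }(x,i),\ i<j,\\ 100\operatorname{pos}_j(x^+)+q(u)&\text{for an open bridge }(x,j),\\ 100\operatorname{pos}_j(x^+)\mathbf 1_{u<6}+100\operatorname{pos}_j(x)\mathbf 1_{u\ge6}&\text{for any other bridge }(x,j).\end{cases}$$

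Put $s_j=0$ elsewhere. Lemma 5.1 shows that this is consistent, and $0\le s_j/h_j\le800b/\lambda\le\theta/100$.

We claim that $s_j$ is smooth near every point with $\widetilde B\le2h_j$. This is clear if $t>15\tau_j$. Otherwise $B\le2h_j+5\lambda\tau_j\le6\lambda\tau_j$, so (Walls) places the point in the interior of a $j$-tube. Inside the tubes, $s_j$ can jump only at $u=6$ on a bridge that is not open, or at $u=15$ on a spine of rank at most $j$. In both places $a=0$, so (Crests) gives $\widetilde B\ge4h_j$. This proves the claim.

Let $\Phi$ be the flow of $\chi$, so that $\partial_s\Phi(s,z)=\chi(\Phi(s,z))$ and $\Phi(0,z)=z$. For $0\le s\le\theta/100$,

$$\partial_s\Phi=\chi(z)\,\partial_z\Phi,\qquad1-\theta/50\le\partial_z\Phi\le1.\tag{7}$$

The identity follows by differentiating $\Phi(s+s',z)=\Phi(s,\Phi(s',z))$ at $s'=0$. The bounds follow from $\partial_z\Phi=\exp\int_0^s\chi'(\Phi)$. Also $\Phi=z+s$ for $z\le1/2$, and $\Phi=z$ for $z\ge2$.

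Our objective is

$$f=\widetilde B+\sum_{j=1}^J\Big[h_j\Phi\big(s_j/h_j,\ \widetilde B/h_j\big)-\widetilde B\Big].\tag{8}$$

The $j$th summand vanishes where $\widetilde B\ge2h_j$, so $f$ is smooth by the claim. Write $E_j=\partial_z\Phi(s_j/h_j,\widetilde B/h_j)$. By (7), the $j$th summand has gradient

$$(E_j-1)\nabla\widetilde B+E_j\,\chi(\widetilde B/h_j)\,s_j'\,e.$$

We have $E_j=1$ unless $s_j\ne0$ and $\widetilde B\in[h_j/2,2h_j]$. These intervals are disjoint, so at most one of $E_1,\dots,E_J$ differs from $1$ at any point.

Suppose that $\chi(\widetilde B/h_j)s_j'\ne0$. Then $t\ge4\tau_j$, so $s_i=0$ for $i<j$. Also $\widetilde B<2h_j<h_i/2$ for $i>j$. Hence $E_i=1$ for all $i\in\{1,\dots,J\}\setminus\{j\}$. Summing the gradients and using (6), we obtain the key identity

$$D\nabla f=\nabla B+\xi e,\qquad D=\frac1{E_0E_1\cdots E_J},\qquad\xi=\frac{\xi_0+\sum_j\chi(\widetilde B/h_j)s_j'}{E_0}.\tag{9}$$

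The bounds on $E_0$ and in (7) give $|D-1|\le\theta$.

The positions $\operatorname{pos}_j$ do not appear in $\xi$, since $s_j'$ equals $q'(u)$ on the tubes of open level-$j$ bridges and vanishes elsewhere. Define $o(v)=x$ on the 1-tube of the spine of $x$. On the 1-tube of the bridge $(x,j)$, let $o(v)=x^+$ for $u\le3.5$ and $o(v)=x$ otherwise. Let $o$ be a fixed player elsewhere. This is consistent by Lemma 5.1. By the supports listed in Step 2, *$\xi(v)$ depends on the tournament only through $\rho(o(v))$.*

#### Step 5: Derivative bounds

We show that

$$\|\nabla^2f\|,\ \|\nabla^3f\|\le C,\qquad|\xi|\le C_*,\qquad\|\nabla\xi\|,\ \|\nabla D\|\le C_*/\sqrt{\tau_1}.\tag{10}$$

Call a function *$h$-tame* at a point if its value there is at most $C$ in absolute value, its gradient is at most $C/\sqrt h$, and its second and third derivatives are at most $C/h$. For $h\ge1$, the chain rule shows that a fixed smooth function of $h$-tame functions is $h$-tame.

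Consider a point of the slab with abscissa $t_0$ and $B\le2Kt_0$, and put $h=Kt_0\ge\tau_1/2$. The function $B/h$ is $h$-tame because $\|\nabla B\|^2\le CB$. For large $\tau_1$, so are $t/t_0$, $a/h$ and $a'/C_*$. Hence $(\widetilde B-B)/h$, $E_0$ and $\xi_0/C_*$ are $h$-tame. Near all other points $\widetilde B=B$. In particular, the second and third derivatives of $\widetilde B$ are bounded by $C$.

Now suppose that $t\le15\tau_j$ and $\widetilde B\in[h_j/2,2h_j]$, which happens for at most one $j$. Then $B\le6\lambda\tau_j=48h_j$, so (6) gives $\|\nabla\widetilde B\|\le C\sqrt{h_j}$. Thus $\widetilde B/h_j$ is $h_j$-tame, as are $s_j/h_j$ and $s_j'/C_*$. The same follows for $E_j$, for $\chi(\widetilde B/h_j)$, and for the $j$th summand of (8) divided by $h_j$.

Every other summand is locally equal to $0$ or to $s_i$. At most one of these is locally nonconstant, and its second and third derivatives are at most $C_*/\tau_1$. This proves (10).

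#### Step 6: The strict-saddle property

Let $v^*=z^*+2e/\nu$. We prove two statements.

- **(A)** If $\|\nabla f(v)\|\le10^{-3}$, then $\operatorname{tr}\nabla^2f(v)\le-1/2$ or $\|v-v^*\|\le1/100$.
- **(B)** $f(v)=f(v^*)+\nu\|v-v^*\|^2$ whenever $\|v-v^*\|\le1/10$.

*Proof of (A).* Suppose first that no point within $\eta_0$ of $v$ has an anchor. Then $\operatorname{tr}\nabla^2B(v)\le-2$ by Lemma 5.2. Taking the divergence of (9) and using (10),

$$D\operatorname{tr}\nabla^2f=\operatorname{tr}\nabla^2B+\partial_t\xi-\nabla D^\top\nabla f\le-1,$$

which gives the first alternative.

Otherwise some $v'$ within $\eta_0$ of $v$ has an anchor $z$, and $p=\nabla G(v')=2\nu(v'-z)$. By (5) and (9), $\|p+\xi(v)e\|\le0.006$. Hence $\|v-z\|\le C_*$, and (10) yields

$$\|p+\xi(v')e\|\le0.01,\qquad\|p+\xi(z)e\|\le0.01.\tag{11}$$

If $z$ is off the network, then $G(v')\ge H$. So $B(v')\ge H-1$, which forces $\xi(v')=0$ and $\|p\|\le0.01$. But $R$ decreases at rate at least $1$ from $z$ toward $z_0$, contradicting (4).

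Therefore $z$ is on the network, where $B(z)\le R(z)+1<Kt$. If $z$ is on an open level-$j$ bridge, then also $\widetilde B(z)\le75\tau_j+1<h_j$. By (6) and (9), $\xi(z)$ is thus the $t$-derivative of the profile minus $R$, along any curve through $z$.

If $z\ne z^*$, then (Descent) provides points $z'$, whose abscissas differ from that of $z$ by $s\downarrow0$, such that

$$R(z')-R(z)+\xi(z)\,e^\top(z'-z)\le-s+o(s),\qquad\|z'-z\|\le\sqrt2\,s.$$

Together with (4), this gives $\|p+\xi(z)e\|\ge1/\sqrt2$, contradicting (11). So $z=z^*$, where $\xi=-4$. Now (11) reads $2\nu\|v'-v^*\|\le0.01$, which proves (A).

*Proof of (B).* Let $\|v-v^*\|\le1/5$ and $p=2\nu(v-z^*)$, so that $\|p-4e\|<1/\sqrt2$. We verify (4) with $z=z^*$ in three cases.

- If $z'$ is on the champion's spine at abscissa $20\tau_J-s$ with $s\le\tau_J$, then
$$R(z')-R(z^*)-p^\top(z'-z^*)=s-(p-4e)^\top(z'-z^*)\ge0.$$
- Any other network point has $\|z'-z^*\|\ge\Lambda\sqrt{\tau_J}/8$, by Lemma 5.1. The right side of (4) is then negative.
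- Off the network, $R(z')-R(z^*)\ge H/2\ge\|p\|^2/4$.

Thus $G(v)=R(z^*)+\nu\|v-z^*\|^2$ on this ball. On the ball of radius $1/10$, $B-G$ is constant, all $s_j$ vanish, and $f=B+a$ with $a'=-4$. This proves (B).

#### Step 7: Transfer to the sphere

For $\|v-z_0\|\ge H$, the point at distance $1/(2\nu)$ from $v$ toward $z_0$ is an anchor of $v$. Indeed, (4) holds off the network by convexity of the norm, and on the network its right side is negative. So $G(v)-\|v-z_0\|$ is constant in this region. For $\|v-z_0\|\ge H+1$, it follows that $D=1$ and that $f=B$ is radial about $z_0$, with slope in $[1/2,2]$.

Take an $n$-sphere of radius $P\ge100H$. Identify the ball $\|v-z_0\|\le2H$ with a cap by normal coordinates. Outside the cap, put $D=1$ and continue $f$ as a function of the geodesic distance $r$ from the center of the cap. Give it slope in $[1/2,2]$ up to $r=\pi P-1$, and the form $\text{const}-(\pi P-r)^2/2$ beyond, with bounded second and third derivatives. This continuation does not depend on the tournament. Its gradient is below $1/2$ only near the antipode, where the Hessian has eigenvalue $-1$.

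On the cap the metric is within one percent of the Euclidean metric. The Christoffel symbols and their derivatives are $O(1/P)$, and $\|\nabla f\|\le C\sqrt H$. By (10), the second and third covariant derivatives are therefore bounded on the whole sphere by some $C_1=C_1(d)\ge1$.

By (A) and (B), $f$ is $(1,\beta_0,1/(4n),1/50)$-strict-saddle with $\beta_0=1/2000$, and $v^*$ is its only local minimizer. Its range is at most $5H+2\pi P\le7P$.

Finally, set $P=\beta_0L/(C_1\beta)$, which is at least $100H$ if $M$ is large. On the unit sphere, take

$$F(v)=\frac{\beta}{\beta_0P}\,f(Pv),$$

with scale $D(Pv)$. Part 1 of the proposition holds with $\kappa=\max\{4nC_1,7/\beta_0\}$ and $\delta=1/(50P)$. Part 2 follows from the separation of the spines. On the cap, $Dg$ is the image of $\nabla B+\xi e$ under a linear map of norm at most $2\beta/\beta_0$ that does not depend on the tournament. Part 3 thus follows from Step 4 and $|\xi|\le C_*$. ∎

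### 5.2 Proof of Proposition 3.3

We use induction on $J$. For $J=0$ we have $T^*=T$.

For $J\ge1$, split the players into $b$ blocks by their last digit. The blocks carry independent $(J-1)$-round tournaments, with winners $W_0,\dots,W_{b-1}$. We use three kinds of laws.

- Under $\mathbb P_k$, the champion is $W_k$. The true law is $\mathbb P=b^{-1}\sum_k\mathbb P_k$.
- Under $\mathbb P_\circ$, every $W_i$ answers with rank $J$. This is the endless staircase.
- $\mathbb Q_k$ is like $\mathbb P_\circ$, except that the first $m-1$ queries to $W_k$ are answered with rank $J+1$.

The filtration includes the block tournaments, the random seed of the strategy, and the answers so far. Let $N_k(t)$ count the queries to $W_k$ among the first $t$, and let $Z_k(t)$ be the likelihood ratio of $\mathbb Q_k$ to $\mathbb P_\circ$.

The process $Z_k$ is a $\mathbb P_\circ$-martingale that changes only at queries to $W_k$. If $m=1$ it is constant. Otherwise, each change has conditional variance at most $(\exp(1/m)-1)Z_k^2\le2Z_k^2/m$.

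Block $k$ is *exposed* from the first time $\omega_k$ at which $N_k\ge m$ or $Z_k\notin(1/2,2)$. Let $U$ be the minimum of $T$ and the first time that $b/2$ blocks are exposed. Define $U_k\ge U$ in the same way, counting only blocks other than $k$. Put

$$n_k=\mathbb E_\circ\min\{m,N_k(U)\},\qquad\alpha=(832/b)^{J-1}.$$

**(i) Applying the induction hypothesis.** Under $\mathbb P_\circ$, running until $U_k$ is a valid strategy for the game in block $k$, because the other blocks and their exposure times can be simulated. Hence $n_k\le\alpha\,\mathbb E_\circ T_k$, where $T_k$ counts the queries to block $k$ up to time $U_k$.

Let $A$ be the event that query $t+1$ is made and goes to block $k$. On $\{\omega_i>t\}$, the laws $\mathbb P_i$ and $\mathbb Q_i$ agree up to time $t$, and $Z_i(t)>1/2$. On $\{t<U_k\}$, at least $b/2$ blocks are unexposed. Therefore

$$\mathbb P(A)\ge\frac1{2b}\sum_i\mathbb P_\circ(A,\ \omega_i>t)\ge\frac14\,\mathbb P_\circ(A,\ t<U_k).$$

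Summing over $t$ and $k$ gives

$$\sum_kn_k\le4\alpha\,\mathbb ET.\tag{12}$$

**(ii) Exposure probabilities.** Let $Z=Z_k(\omega_k\wedge U)$. Before exposure $Z_k<2$, so $\mathbb E_\circ(Z-1)^2\le8n_k/m$. The inequalities of Markov and Chebyshev, together with $Z\le2+(Z-1)^2$, give

$$\mathbb P_\circ(\omega_k\le U)\le\frac{33n_k}m,\qquad\mathbb Q_k(\omega_k\le U)\le\frac{74n_k}m.$$

If $U<T$, then at least $b/2$ blocks are exposed by time $U$. So $\mathbb P_\circ(U<T)\le\frac{66}{bm}\sum_in_i$.

**(iii) Conclusion.** The variable $\min\{m,N_k(T)\}$ has the same law under $\mathbb P_k$ and $\mathbb Q_k$. On $\{\omega_k>U\}$ we have $Z_k(U)<2$. Thus

$$\mathbb E_k\min\{m,T^*\}\le m\,\mathbb Q_k(\omega_k\le U)+2n_k+2m\,\mathbb P_\circ(U<T)\le76n_k+\frac{132}b\sum_in_i.$$

Averaging over $k$ and using (12) gives $\mathbb E\min\{m,T^*\}\le(832/b)\,\alpha\,\mathbb ET$. ∎

### 5.3 Proof of Theorem 4.1

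Let $r=\beta/L\le1$. At the current point $v$, consider $\phi(w)=F(\exp_v(rw))/(\beta r)$ on the unit ball of the tangent space. Then $\nabla\phi(0)=g(v)/\beta$ and $\nabla^2\phi(0)=\mathcal H(v)/L$. Since $\|g\|\le\pi L$, the second and third derivatives of $\phi$ are bounded by $C$. The scale $D$ is 1-Lipschitz in $w$, and a query yields $V(w)=D\nabla\phi(w)$ with Gaussian noise of covariance at most $(\sigma/\beta)^2I$.

Fix a small $s=s(d,\kappa)$ and an orthonormal tangent basis $(w_i)$. By averaging, obtain estimates $\widehat V$ of $V$ at $0$ and at the points $s^2w_i$, each with error at most $s^4$.

If $\|\widehat V(0)\|\ge2s^4$, then $\phi$ has slope at most $-s^4/2$ in the direction of $-\widehat V(0)$. A step of length $s^5$ in that direction decreases $\phi$ by at least $s^9/4$.

Otherwise $\|\nabla\phi(0)\|\le6s^4$, and the matrix with columns $\widehat V(s^2w_i)/s^2$ equals $D(v)\nabla^2\phi(0)+O(s^2)$. If its symmetric part has an eigenvalue at most $-1/(4\kappa)$, take a step of length $s$ along a corresponding eigenvector. This decreases $\phi$ by at least $s^2/(32\kappa)-Cs^3\ge s^9$. If there is no such eigenvalue, then $v$ is an approximate local minimizer, and we stop.

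Each step decreases $F$ by at least $s^9\beta^2/(4L)$, so there are at most $CN$ steps. Batches of size $C(1+\sigma^2/\beta^2)\log(2+N)$ make all the estimates accurate with probability at least $0.9$. ∎

### 5.4 Proof of Theorem 4.2

Project the boundary of $[-1,1]^4$ radially onto $\mathcal S^3$. This map is bi-Lipschitz. A *cell* of generation $k$ is the image of a closed dyadic cube of side $2^{-k}$ in a facet. Its *faces* are the images of the six squares bounding that cube.

**Lemma 5.3.** Let $D\equiv1$, $0<\varepsilon\le L$ and $0<\alpha<1/2$, and let $x$ be within $C2^{-k}$ of a generation-$k$ face. With probability $1-\alpha$, one can estimate $F(y)-F(x)$ to within $\varepsilon2^{-k}$, simultaneously for all $y$ in the face, using

$$C\big(1+(\sigma^2+L\Delta)/\varepsilon^2\big)\log^4\big(2L/(\varepsilon\alpha)\big)$$

queries.

Fix a small $s=s(\kappa)$. Let $k_*$ be the least integer with $2^{-k_*}\le s\beta/L$, and let $\varepsilon=s^2\beta/k_*$. Start with $F_0=F$, $\Omega_0=\mathcal S^3$ and an arbitrary point $x_{-1}$.

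At stage $k=0,\dots,k_*$, the set $\Omega_k$ is a union of at most $C$ generation-$k$ cells, all within $C2^{-k}$ of $x_{k-1}$. Let $\Sigma_k$ be the union of their faces. Since $F_k-F$ is known, Lemma 5.3 (with accuracy $\varepsilon/3$) provides $x_k\in\Sigma_k$ with $F_k(x_k)\le\min_{\Sigma_k}F_k+\varepsilon2^{-k}$. Set

$$F_{k+1}(y)=F_k(y)+5\varepsilon\Big(\sqrt{4^{-k}+\|y-x_k\|^2}-2^{-k}\Big).$$

Let $\Omega_{k+1}$ be the union of the cells of $\Omega_k$ that meet the closed ball of radius $2^{-k}$ around $x_k$. We claim that

$$F_{k+1}(y)\ge F_{k+1}(x_k)+\varepsilon2^{-k}\quad\text{for all }y\in\partial\Omega_{k+1}.\tag{13}$$

If $y\notin\partial\Omega_k$, then $y$ belongs to both a retained cell and a discarded cell. So $y\in\Sigma_k$ and $\|y-x_k\|>2^{-k}$. The new penalty at $y$ is then at least $2\varepsilon2^{-k}$, which gives (13). If $y\in\partial\Omega_k$, then induction and $x_{k-1}\in\Sigma_k$ give

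$$F_{k+1}(y)\ge F_k(x_{k-1})+2\varepsilon2^{-k}\ge F_k(x_k)+\varepsilon2^{-k},$$

which is again (13).

By (13), $F_{k_*+1}$ has a local minimizer in the interior of $\Omega_{k_*+1}$, within $Cs\beta/L$ of $x_{k_*}$. The penalties have total gradient at most $Ck_*\varepsilon\le Cs\beta$ and total Hessian at most $C\varepsilon2^{k_*}\le CsL$. Assumption 2.1 now gives $\|g(x_{k_*})\|\le Cs\beta$ and $\mathcal H(x_{k_*})\succeq-CsLI$. For small $s$, the point $x_{k_*}$ is an approximate local minimizer.

We used Lemma 5.3 at most $Ck_*$ times. With $\alpha=c/k_*$, the total cost is $C(1+N+\sigma^2/\beta^2)k_*^7$. ∎

## 6 Summary

An unknown scale factor, however close to one, can raise the cost of finding a local minimizer on a three-dimensional sphere from $\widetilde O(\epsilon^{-2})$ to $\epsilon^{-4+o(1)}$. The escape time of SSGD therefore has the optimal exponent for its oracle in every fixed $d\ge4$. The result concerns general strict-saddle objectives, and it does not preclude faster methods for generalized eigenvector problems. It remains open to determine the exponent on $\mathcal S^2$, to remove the factor $N^{o(1)}$, and to decide whether the separation persists for first-order stationary points.

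## Appendix A: Deferred Auxiliary Proofs

### A.1 Proof of Lemma 5.1

For $t\in[\tau_j,\tau_{j+1}]$, only the terms of $Y$ with $i\le j$ vary. Every curve therefore has slope at most $C_*(2b)^{j/2}/\sqrt{\tau_j}\le C_*/\sqrt{\tau_1}\le1$, using $\lambda\ge2b$. Similarly, $\|y\|\le C_*(2b)^{J/2}\sqrt{\tau_J}\le\tau_J$.

Suppose that $x,x'\in[0,b-1]^J$ have integer digits at all indices $\ge i$, and that $x_i\ne x_i'$. Consider the largest index of the same parity as $i$ at which they differ. Since $(b-1)\sum_{1\le l<k}(2b)^l\le(2b)^k/2$, that term dominates, and

$$\big|e_{[i]}^\top\big(Y(x,t)-Y(x',t)\big)\big|\ge b\Lambda\sqrt{\max\{t,\tau_i\}}.\tag{14}$$

In particular, distinct spines are at least $b\Lambda\sqrt{\max\{t,\tau_1\}}$ apart.

The offset term of a bridge has length at most $b\Lambda\sqrt t/4$. If $t<\tau_j$, only digits of index below $j$ can be nonintegral. So (14) separates curves that differ in a digit of index $\ge j$ by at least $\Lambda\sqrt{\tau_j}/4$. This gives the second case of the lemma.

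For the first case, we show that all other pairs are at least $\Lambda\sqrt t/4$ apart. Only bridges of one level $i$ are present at a given $t$.

When $t<2\tau_i$ or $t>10\tau_i$, each bridge is within $b\Lambda\sqrt t/4$ of its adjacent spine, and distinct bridges have distinct adjacent spines. The claim follows from (14).

When $2\tau_i\le t\le10\tau_i$, consider the $e_{[i+1]}$-coordinate. The contributions of $Y$ are either equal or at least $b\Lambda\sqrt t$ apart. The offset is $0$ for a spine and $(x_i+1)\Lambda\sqrt t/4$ for a bridge. So two curves are separated in this coordinate unless both are spines, or both are bridges with the same $x_i$. In those cases their difference is $Y(x,t)-Y(x',t)$, and (14) applies.

Finally, the offset of a bridge is nonzero except at its ends, so the bridge meets its adjacent spines only there. ∎

### A.2 Proof of Lemma 5.2

Let $\varphi$ be the convex envelope of $R+\|\cdot\|^2$. We use the following fact (Rockafellar and Wets, 1998, Corollary 3.47): the convex envelope of a proper lower semicontinuous function of superlinear growth is lower semicontinuous, and each of its finite values is attained by a finite convex combination. Define

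$$G(v)=\min_w\big\{\varphi(w)-\|w\|^2+\nu\|v-w\|^2\big\}=\nu\|v\|^2-\psi^*(2\nu v),$$

where $\psi=\varphi+\|\cdot\|^2/n$ and $\psi^*$ is its convex conjugate.

Since $\psi$ is $(2/n)$-strongly convex, the minimizer $w(v)$ is unique. It is characterized by

$$2\nu v-2w/n\in\partial\varphi(w).\tag{15}$$

Moreover, $\nabla G(v)=2\nu(v-w(v))$ is Lipschitz, and $-2\nu nI\preceq\nabla^2G\preceq2\nu I$ almost everywhere. Note that $\nu n=n+1$.

Write $w(v)=\sum_i\mu_iz_i$, with distinct $z_i$, positive weights summing to one, and $\varphi(w(v))=\sum_i\mu_i(R(z_i)+\|z_i\|^2)$. Then

$$G(v)=\sum_i\mu_i\big(R(z_i)+\|v-z_i\|^2\big)+\|v-w(v)\|^2/n.$$

This gives the lower bound in part 1. The choice $w=v$ gives the upper bound.

Condition (4) says that an affine function of slope $p+2z=2\nu v-2z/n$ lies below $R+\|\cdot\|^2$ and touches it at $z$. Equivalently, $\varphi(z)=R(z)+\|z\|^2$ and (15) holds at $w=z$. This proves part 2. It also shows that $v$ has an anchor whenever the combination above has a single point.

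If $v$ has no anchor, the combination has at least two points. The affine function supporting $\varphi$ in (15) then agrees with $\varphi$ on their convex hull, which contains $w(v)$ in its relative interior. Let $\omega$ be a unit vector parallel to $z_1-z_2$. By (15), $w(v+s\omega)=w(v)+(n+1)s\omega$ for small $|s|$. Wherever the Hessian exists, we therefore have $\omega^\top\nabla^2G\,\omega=-2\nu n$, and

$$\operatorname{tr}\nabla^2G\le2\nu(n-1)-2\nu n\le-2.$$

This proves part 3. ∎

### A.3 Proof of Lemma 5.3

Smoothness along geodesics gives $\|g\|\le G_0:=\min\{\pi L,\sqrt{2L\Delta}\}$. Let $\ell\ge1$ be the least integer with $2^\ell\ge CG_0/\varepsilon$. Subdivide the face dyadically to depth $\ell$. For each piece $Q$, let $F_Q$ be the average of $F$ under the image of the uniform law on the corresponding square. Regard $\{x\}$ as the parent of the whole face.

For a piece $Q$ of depth $l$, draw one random point from $Q$ and one from its parent. Join them by a shortest geodesic, parametrized on $[0,1]$ and directed toward the point of $Q$. Query a uniformly random point of this geodesic, and take the inner product of the answer with the velocity. The result has mean $F_Q-F_{\operatorname{parent}(Q)}$, and it is sub-Gaussian with parameter $C(\sigma+G_0)2^{-k-l}$.

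Average $\lceil n_04^{-l}\rceil$ such samples, where

$$n_0=C(\sigma^2+G_0^2)\,\varepsilon^{-2}\ell^2\big(\ell+\log(1/\alpha)\big).$$

By a union bound, with probability $1-\alpha$ every increment is estimated to within $\varepsilon2^{-k}/(2\ell+2)$.

For $y$ in the face, sum the estimated increments along a chain of pieces containing $y$. The last piece $Q$ satisfies $|F(y)-F_Q|\le CG_02^{-k-\ell}\le\varepsilon2^{-k}/2$, so the total error is at most $\varepsilon2^{-k}$.

The number of queries is at most $(\ell+1)n_0+4^{\ell+1}$. Since $4^\ell\le C(1+L\Delta/\varepsilon^2)$ and $\ell\le C\log(2L/\varepsilon)$, the stated bound follows. ∎
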